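# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR GAUSS-SEIDEL TECHNIQUES IN SPATIAL PRICE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Crouzeix and Ferland on Gauss-Seidel techniques that minimize over the nonnegative orthant by one Newton step per variable or per block. The objective is assumed to be $C^2$ near a minimizer, where the diagonal entries (or blocks) of the Hessian are positive definite. Under strict complementarity, the one-variable technique locally identifies the active constraints. For blocks, identification is a premise, as in the original theorem. The error then follows, to first order, the linear Gauss-Seidel recursion for the reduced Hessian, and local convergence is at least linear if this matrix is positive definite. The proof writes a whole iteration as one exact linear system and never differentiates the algorithm.

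## RÉSUMÉ

Nous donnons une preuve courte du théorème de Crouzeix et Ferland. L'objectif est de classe $C^2$ près d'un minimum où les termes (ou blocs) diagonaux du hessien sont définis positifs. L'identification locale des contraintes actives découle de la complémentarité stricte pour la méthode par variables ; elle est supposée pour la méthode par blocs. L'erreur suit alors, au premier ordre, la récurrence de Gauss-Seidel du hessien réduit, et la convergence locale est au moins linéaire si celui-ci est défini positif.

## 1. INTRODUCTION

Crouzeix and Ferland [3] determined the local behavior of the Gauss-Seidel techniques proposed in [4] for computing spatial price equilibria. This note obtains their conclusions by a shorter, self-contained argument.

In the equilibrium model, a quantity $t_{ij}$ is shipped from origin $i$ to destination $j$ at unit cost $c_{ij}(t_{ij})$. The price at $i$ is $S_i(d_i)$, where $d_i=\sum_j t_{ij}$, and the price at $j$ is $I_j(b_j)$, where $b_j=\sum_i t_{ij}$. A flow $t\ge0$ is an equilibrium if, for every origin-destination (O-D) pair,

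$$S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge 0,\quad\text{with equality when } t_{ij}>0. \tag{1.1}$$

The left side is the partial derivative with respect to $t_{ij}$ of

$$h(t)=\sum_i\int_0^{d_i}S_i+\sum_{i,j}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j .$$

When $S_i$, $c_{ij}$ and $-I_j$ are continuous and nondecreasing, $h$ is convex and the equilibria are its minimizers over $t\geq 0$. We therefore work, as in [3], with the problem

$$\min_{x\ge0} f(x),\qquad x\in\mathbb R^n. \tag{1.2}$$

The proof in [3] applies the implicit function theorem three times, first to a Kuhn-Tucker system of order $2n$ whose Jacobian must be shown to be nonsingular. It ends by quoting the convergence theorem for the linear Gauss-Seidel method. Without constraints, the linearization of such methods is treated by Ortega and Rockoff [7] and in [6, Section 10.3].

The closest later proof known to us is that of Bilenne [2, Proposition 4 and Remark 2], which already needs only two derivatives. It linearizes each update and multiplies the resulting matrices. A separate lemma identifies the product with the Gauss-Seidel matrix, and the Ostrowski-Reich theorem gives convergence. The analyses of proximal coordinate descent in [5] and of exact block minimization in [8] also differentiate a composition of updates. These three papers cover settings not considered here.

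Our proof inserts the mean value formula for the gradient into the equations that define an iteration. This gives one exact triangular system, (2.5), in which the Gauss-Seidel splitting is already visible. No implicit function, derivative of an update, product lemma or spectral theory is needed. The individual tools are classical. Finite identification on the orthant goes back to Bertsekas [1], averaged Jacobians are standard [6], and (4.2) is the identity behind the Ostrowski-Reich theorem [9]. Our contribution is the shorter route to the theorem.

Section 2 treats the O-D pair technique and Section 3 the block technique. Section 4 derives the convergence ratios. The statements (A), (B) and (C) reached in these sections together form the theorem.

## 2. O-D PAIR DECOMPOSITION

Write $\nabla_i f$ and $\nabla_{ij}f$ for the first and second partial derivatives of $f$. An iteration takes $x=x^k\geq 0$ to $x^+=x^{k+1}$ through the intermediate points

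$$y^i=(x_1^+,\dots,x_{i-1}^+,x_i,\dots,x_n),\qquad 1\le i\le n.$$

Here $x_i^+=x_i+z_i$, where $z_i$ solves

$$\min_{x_i+z_i\ge0}\ z_i\nabla_i f(y^i)+\tfrac12 z_i^2\,\nabla_{ii}f(y^i). \tag{2.1}$$

We use the following assumptions.

$H_1$: $x^*$ is an optimal solution of (1.2).

$H_2$: $f$ is of class $C^2$ near $x^*$.

$H_3$: $\nabla_i f(x^*)>0$ whenever $x_i^*=0$ (strict complementarity).

$H_4$: $\nabla_{ii}f(x^*)>0$ for all $i$.

All four are assumed in [3], together with uniqueness, convexity and a third derivative, which we do not use. In the equilibrium model, $H_2$ holds if $S_i$, $c_{ij}$ and $I_j$ are $C^1$ near the equilibrium quantities. Assumption $H_3$ says that (1.1) is strict for unused pairs, and $H_4$ that $S_i'+c_{ij}'-I_j'>0$ at equilibrium.

We first identify the active constraints. Let

$$\Lambda=\{i:x_i^*>0\},\qquad F=\{x:x_i=0\text{ for all }i\notin\Lambda\}.$$

For $y^i$ near $x^*$, problem (2.1) minimizes a strictly convex parabola on a half-line, so

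$$x_i^+=\max\{0,\varphi_i(y^i)\},\qquad \varphi_i(y)=y_i-\frac{\nabla_i f(y)}{\nabla_{ii}f(y)}. \tag{2.2}$$

For $i\in\Lambda$, optimality gives $\nabla_i f(x^*)=0$, so $\varphi_i(x^*)=x_i^*>0$. For $i\notin\Lambda$, $H_3$ gives $\varphi_i(x^*)<0$. Thus each update is continuous near $x^*$ and fixes $x^*$. The iteration is therefore defined near $x^*$, and $x^+$ and all the $y^i$ tend to $x^*$ with $x$. The strict signs persist, so for $x$ in some neighborhood $W$ of $x^*$,

$$x_i^+=0\quad(i\notin\Lambda),\qquad x_i^+=\varphi_i(y^i)>0\quad(i\in\Lambda). \tag{2.3}$$

If $\Lambda$ is empty, then $x^+=x^*$ and nothing remains to be proved. From now on, $q=|\Lambda|\ge1$.

Let $x\in W\cap F$. By (2.3), the variables outside $\Lambda$ stay at zero throughout the iteration. Delete them and number the others $1,\dots,q$ in their original order, so that $F=\mathbb R^q$. Let $g$ be the restriction of $f$ to $F$. Then $\nabla g(x^*)=0$, and (2.3) becomes

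$$\nabla_i g(y^i)+\nabla_{ii}g(y^i)\,(x_i^+-x_i)=0\quad\text{for all } i. \tag{2.4}$$

Split the reduced Hessian as

$$R=\nabla^2g(x^*)=D-L-L^T,$$

with $D$ diagonal and $L$ strictly lower triangular.

Now put $\varepsilon=x-x^*$, $\varepsilon^+=x^+-x^*$, and

$$A_{ij}=\int_0^1\nabla_{ij}g\big(x^*+\theta(y^i-x^*)\big)\,d\theta,\qquad B_i=\nabla_{ii}g(y^i).$$

Since $\nabla g(x^*)=0$, the fundamental theorem of calculus gives $\nabla_i g(y^i)=\sum_jA_{ij}(y^i-x^*)_j$. The component $(y^i-x^*)_j$ is $\varepsilon_j^+$ for $j<i$ and $\varepsilon_j$ for $j\ge i$. Hence (2.4) is exactly

$$\sum_{j<i}A_{ij}\varepsilon_j^+ +B_i\varepsilon_i^+\;=\;(B_i-A_{ii})\varepsilon_i-\sum_{j>i}A_{ij}\varepsilon_j\quad\text{for all } i. \tag{2.5}$$

As $x\to x^*$, we have $A_{ij}\to R_{ij}$ and $B_i\to R_{ii}$. So the matrix on the left of (2.5) tends to $D-L$, and the matrix on the right tends to $L^T$. The triangular matrix $D-L$ is invertible because $D$ is. By continuity of matrix inversion, for $x\in F$ near $x^*$,

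$$\varepsilon^+=G(x)\,\varepsilon,\qquad \lim_{x\to x^*}G(x)=G:=(D-L)^{-1}L^T=I-(D-L)^{-1}R. \tag{2.6}$$

We have proved the following.

**(A)** *Under $H_1$–$H_4$, one O-D pair iteration from any feasible point close enough to $x^*$ produces a point whose positive components are exactly those in $\Lambda$. For points of $F$ near $x^*$, the error obeys (2.6).*

If $f$ is $C^3$, formula (2.3) also shows that $x^+$ is a $C^1$ function of $x$ near $x^*$. This intermediate result of [3] is not needed below.

## 3. BLOCK DECOMPOSITION

For the block algorithms, [3] starts from the premise that the active constraints have been identified, and studies the resulting unconstrained iteration for $g$ on $F$. We study the same iteration.

Divide the $q$ variables into blocks, $x=(x_1,\dots,x_\tau)$, and let all subscripts now refer to blocks. With $y^i=(x_1^+,\dots,x_{i-1}^+,x_i,\dots,x_\tau)$, the iteration sets $x_i^+=x_i+z_i$, where $z_i$ solves

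$$\min_{z_i}\ \nabla_i g(y^i)^Tz_i+\tfrac12z_i^T\,\nabla_{ii}g(y^i)\,z_i. \tag{3.1}$$

Write $R=D-L-L^T$, with $D$ block diagonal and $L$ strictly block lower triangular. Assume $H_1$, $H_2$ and, as in [3],

$H_4'$: each diagonal block $R_{ii}$ is nonsingular.

Since $x^*$ is an unconstrained local minimizer of $g$, the matrix $R$ is positive semidefinite. Each $R_{ii}$ is therefore positive definite. For $y^i$ near $x^*$, problem (3.1) then has the unique solution

$$z_i=-\nabla_{ii}g(y^i)^{-1}\nabla_i g(y^i),$$

which is (2.4) read in blocks. Each update is again continuous and fixes $x^*$, so all the $y^i$ tend to $x^*$ with $x$. The passage from (2.4) to (2.6) now applies word for word, with $A_{ij}$ and $B_i$ as matrices.

**(B)** *Under $H_1$, $H_2$ and $H_4'$, the block iteration (3.1) is well defined on $F$ near $x^*$, and its error obeys (2.6) with the block splitting of $R$.*

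## 4. CONVERGENCE RATIOS

The two techniques can now be treated together. Take any norm on $\mathbb R^q$ and the induced matrix norm. Since $\varepsilon$ may have any direction, (2.6) gives

$$\limsup_{x\to x^*,\ x\in F}\frac{\|\varepsilon^+\|}{\|\varepsilon\|}=\|G\|. \tag{4.1}$$

This is the convergence ratio of [3]. It is zero only when $L=0$.

Suppose now that $R$ is positive definite, so that $D$ is too, and put $\|u\|_R^2=u^TRu$. Let $u\ne0$, $v=Gu$ and $w=u-v$. From $(D-L)v=L^Tu$ we get

$$Ru=(D-L)w,\qquad Rv=L^Tw.$$

The first equality shows that $w\neq0$. Together they give

$$\|u\|_R^2-\|v\|_R^2=w^TR(u+v)=w^T(D-L+L^T)w=w^TDw>0. \tag{4.2}$$

By compactness of the unit sphere, $\|G\|_R<1$.

Fix $\gamma$ with $\|G\|_R<\gamma<1$. By (2.6), $\|\varepsilon^+\|_R\le\gamma\|\varepsilon\|_R$ on a small $\|\cdot\|_R$-ball of $F$ centered at $x^*$, so the iteration maps this ball into itself. By (A) and continuity, the O-D pair technique enters the ball in one iteration from any feasible point close enough to $x^*$. Writing $\varepsilon^k=x^k-x^*$, we have proved the last part of the theorem.

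**(C)** *Consider the O-D pair technique under the assumptions of (A), or the block iteration on $F$ under those of (B).*

*i) Every sequence of iterates converging to $x^*$ eventually lies in $F$ and satisfies, in every norm,*

$$\varepsilon^{k+1}=(D-L)^{-1}L^T\varepsilon^k+o(\|\varepsilon^k\|),\qquad \|\varepsilon^{k+1}\|\le\big(\|G\|+o(1)\big)\|\varepsilon^k\|.$$

*ii) If $R$ is positive definite, then $\|G\|_R<1$. For each $\gamma\in(\|G\|_R,1)$, every sequence of iterates started close enough to $x^*$ converges to $x^*$, with*

$$\|\varepsilon^{k+1}\|_R\le\gamma\|\varepsilon^k\|_R\qquad(k\ge1).$$

*In particular, this bound eventually holds along every sequence in i).*

*iii) If $L\ne0$, no quadratic estimate $\|\varepsilon^+\|\le C\|\varepsilon\|^2$ holds throughout a neighborhood of $x^*$ in $F$.*

Part i) is relations (2.11) and (3.8) of [3], with the remainder kept. In [3], the convergence of $x^k$ to $x^*$ is taken from the global analysis of [4]. Part ii) does not rely on that analysis.

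Positive definiteness of $R$ is also the condition invoked in [3, Section 4], and it cannot be dropped from ii). To see this, put $a=x_1-1$ and $b=x_2-1$, and take $f=\frac12(a-b)^2+\psi(b)$ with $\psi(b)=b^2/2$ or $b^4/4$. In both cases $f$ is a convex polynomial with unique minimizer $x^*=(1,1)$, and $H_1$–$H_4$ hold. Near $x^*$, the iteration is

$$a^+=b,\qquad b^+=b-\frac{\psi'(b)}{1+\psi''(b)}.$$

In the first case $b^+=b/2$, so convergence is exactly linear. In the second, $R$ is singular and $b^+/b\to1$ as $b\to0$, so convergence is sublinear.

Finally, in the equilibrium model, for $u$ supported on the used O-D pairs,

$$u^TRu=\sum_iS_i'\Big(\sum_ju_{ij}\Big)^2+\sum_{i,j}c_{ij}'\,u_{ij}^2-\sum_jI_j'\Big(\sum_iu_{ij}\Big)^2,$$

with all derivatives taken at equilibrium. Since $S_i'\ge0\ge I_j'$, the matrix $R$ is positive definite whenever $c_{ij}'>0$ for every used pair.

## REFERENCES

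[1] BERTSEKAS, D.P., "On the Goldstein-Levitin-Polyak Gradient Projection Method", IEEE Transactions on Automatic Control, 21, 174-184 (1976).

[2] BILENNE, O., "Asymptotic Convergence Rates for Coordinate Descent in Polyhedral Sets", arXiv:1509.05125 (2015).

[3] CROUZEIX, J.-P. and FERLAND, J.A., "Local Convergence of Gauss-Seidel Techniques for Nonlinear Spatial Price Equilibrium Problems", Publication #496, Centre de recherche sur les transports, Université de Montréal (1987).

[4] FERLAND, J.A., ZUBIETA, L. and SPIESS, H., "Nonlinear Spatial Price Equilibrium", Publication #477, Centre de recherche sur les transports, Université de Montréal (1986).

[5] KLOPFENSTEIN, Q., BERTRAND, Q., GRAMFORT, A., SALMON, J. and VAITER, S., "Model Identification and Local Linear Convergence of Coordinate Descent", arXiv:2010.11825 (2020).

[6] ORTEGA, J.M. and RHEINBOLDT, W.C., "Iterative Solution of Nonlinear Equations in Several Variables", Academic Press, New York (1970).

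[7] ORTEGA, J.M. and ROCKOFF, M.L., "Non-linear Difference Equations and Gauss-Seidel Type Iterative Methods", Technical Report TR-65-20, Computer Science Center, University of Maryland (1965).

[8] OSELEDETS, I.V., RAKHUBA, M.V. and USCHMAJEW, A., "Alternating Least Squares as Moving Subspace Correction", arXiv:1709.07286 (2017).

[9] VARGA, R.S., "Matrix Iterative Analysis", Prentice-Hall, Englewood Cliffs, New Jersey (1962).
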